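\documentclass[12pt, a4paper, reqno]{amsart}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3.2cm,bottom=3.2cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Ambiguity and Nonparametric Risk Aversion]{Separating Ambiguity from Nonparametric Risk Aversion in First Price Auction Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when first-price bids identify the valuation distribution, the ambiguity and the utility function of maxmin bidders, with all three left nonparametric. Earlier results use two exogenous numbers of bidders and a one-parameter utility function. We show that any four numbers of bidders identify the model whenever absolute risk aversion is nonincreasing and utility meets a H\"older-type condition at zero. Three numbers identify it if and only if the smoothness imposed on utility reaches an explicit threshold, and two do not under any degree of smoothness. In both negative cases, ambiguity averse bidders can bid exactly like expected utility maximizers.
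\end{abstract}
\maketitle

\section{Introduction}\label{section:introduction}

We consider first-price auctions with independent private values in which bidders are risk averse, face ambiguity about the valuation distribution, and have maxmin expected utility \citep{GS1989}. Risk aversion and ambiguity can both raise bids. Our question is whether bids can tell them apart when neither has a parametric form. The answer depends on how many different numbers of bidders are observed, and it has three parts.

First, any four numbers identify the valuation distribution, the ambiguity and the utility function, the last on the range of payoffs that occur in equilibrium. Utility must meet a curvature condition that is weaker than nonincreasing absolute risk aversion, and a H\"older-type condition at zero. Second, three numbers $n_1<n_2<n_3$ are a borderline case. Suppose that the ratio $u/u'$ of utility to marginal utility is assumed to have $k\geq2$ continuous derivatives, and that densities are H\"older at the lowest value. Then the model is identified if and only if
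\begin{equation}\label{eq:iff}
\frac{n_3-n_2}{n_1^{k-1}}\;\geq\;\frac{n_3-n_1}{n_2^{k-1}}+\frac{n_2-n_1}{n_3^{k-1}}.
\end{equation}
With two, three and four bidders, for instance, $k=4$ is enough and $k=3$ is not. Third, two numbers fail however smooth utility is, and without the curvature condition every finite set of numbers fails.

The structural approach to these questions goes back to \citet{GPV2000}. Without ambiguity, \citet{GPV2009} identify a nonparametric utility function from two exogenous numbers of bidders, and \citet{LP2008} do so from two auction formats. \citet{GZ2019} add unobserved heterogeneity and \citet{CGLL2025} add selective entry, again for bidders who know the distribution. Ambiguity matters for the seller because it changes both the ranking of formats and the optimal mechanism; see \citet{Lo1998} and \citet{BOP2006}.

The closest work is \citet{AK2015}, whose model and notation we use. They measure ambiguity by a $D$-function, which converts true probabilities into worst-case probabilities. Their Proposition 2 states that two numbers of bidders do not identify a nonparametric utility function. Their Proposition 3 identifies the model under constant relative risk aversion (CRRA), and they credit Grundl and Zhu with similar independent results. An earlier version, \citet{AK2013}, also covers constant absolute risk aversion (CARA) and multiplier preferences. \citet{AGKZ2018} allow CRRA together with unobserved heterogeneity. We know of no earlier result that identifies utility and the $D$-function when both are nonparametric. \citet{AK2015} suggest that variation in the auction format might achieve this, but observe that such data are scarce. We need only one format, and we obtain their CRRA result as a special case.

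The argument runs as follows. Take two structures that generate the same bids, and let $\psi$ be the log difference between their ratios $u/u'$. Fix a low quantile and evaluate $\psi$ at the winner's payoff for each number of bidders. The first-order conditions force these values to lie on a line. With three numbers this is a linear functional equation. It can have oscillating solutions, and (\ref{eq:iff}) says that they are too rough to be admissible. With four numbers we square the relation. The values of $\psi^2$ then lie on a parabola, so their third divided difference is zero. Integrating this identity against a suitable weight gives an integral of $\psi^2$ against a strictly negative function, and hence $\psi=0$ near the origin. A continuation argument extends the conclusion to all quantiles.

Several ingredients are borrowed. The slope of bids at the lowest value is used as in \citet{GPV2009} and \citet{AK2015}. Iterating toward the lower boundary, as we do for three numbers, adapts the method of \citet{GPV2009}; \citet{CFF2026} use an iterative functional equation in nonlinear pricing. Locating zeros of exponential polynomials by Kronecker's theorem is classical, see \citet{Moreno1973} and \citet{AH1980}. The weighted integration is in the spirit of Carleman's method for unique continuation.

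Section \ref{section:model} presents the model and proves the results. Section \ref{section:implications} draws out their implications for data requirements and reserve prices, and Section \ref{section:conclusion} concludes.

\section{Model and Identification}\label{section:model}

One object is sold to $n\geq2$ bidders in a first-price auction with no binding reserve price. A bidder with value $v$ who wins with bid $b$ obtains $u(v-b)$, and losers obtain $u(0)=0$. The econometrician knows the bid distribution $G(\cdot|n)$, with density $g(\cdot|n)$, for each $n$ in a finite set $N=\{n_1<n_2<\cdots\}$. Auction covariates are held fixed.

\begin{assumption}\label{ass:meu}
Values are independent draws from a distribution $F_0$ on $[\underline v,\overline v]$. Bidders have maxmin expected utility over a common convex set $\Gamma$ of valuation distributions. The set contains $F_0$ and has a pointwise smallest element $F^*$.
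\end{assumption}

\begin{assumption}\label{ass:exo}
Exogenous participation: $u$, $F_0$ and $\Gamma$ do not vary with $n$.
\end{assumption}

\begin{assumption}\label{ass:reg}
\leavevmode
\begin{enumerate}
\item $F_0$ and $F^*$ have continuous, strictly positive densities $f_0$ and $f^*$ on $[\underline v,\overline v]$.
\item $u$ is continuous on $\R_+$ and $C^2$ on $(0,\infty)$, with $u'>0$ and $u''\leq0$. The function $\lambda:=u/u'$ extends to a $C^1$ function on $\R_+$.
\end{enumerate}
\end{assumption}

\noindent It follows that $\lambda(0)=0$ and $\lambda'\geq1$. Conversely, any $C^1$ function $\lambda$ with these two properties comes from an admissible utility function, which up to scale is
\begin{equation}\label{eq:u}
u(x)=\exp\int_1^x\frac{dy}{\lambda(y)},\qquad\text{with}\quad -\frac{u''}{u'}=\frac{\lambda'-1}{\lambda}.
\end{equation}
We write $\theta:=1-1/\lambda'(0)\in[0,1)$ for the limit of relative risk aversion at zero. CRRA is the case $\lambda(x)=x/(1-\theta)$.

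Let $v(\gamma):=F_0^{-1}(\gamma)$, $D(\gamma):=F^*(v(\gamma))$ and $H(\gamma):=D(\gamma)/D'(\gamma)$ for $\gamma\in[0,1]$. Then $v$ and $D$ are $C^1$ with positive derivatives, $D(0)=0$, $D(1)=1$ and $D(\gamma)\leq\gamma$. Absence of ambiguity corresponds to $D(\gamma)\equiv\gamma$. Moreover $H(\gamma)/\gamma\to1$ as $\gamma\downarrow0$, and
\begin{equation}\label{eq:D}
D(\gamma)=\exp\left[-\int_\gamma^1\frac{dy}{H(y)}\right].
\end{equation}
We call $S=[u,F_0,D]$ a \emph{structure}. Any $v$ and $D$ with the properties just listed are consistent with Assumption \ref{ass:meu}, since $\Gamma$ can be the set of mixtures of $F_0$ and $D\circ F_0$.

A bidder with value $v$ who imitates quantile $\gamma$ has worst-case payoff $u[v-b(\gamma|n)]D(\gamma)^{n-1}$, where $b(\cdot|n):=G^{-1}(\cdot|n)$. The game is therefore an ordinary auction with beliefs $F^*$. It has a unique symmetric, strictly increasing equilibrium \citep{MR1984,AK2015}, in which $b(\cdot|n)\leq v(\cdot)$ is continuous on $[0,1]$ and solves
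\begin{equation}\label{eq:foc}
H(\gamma)\,b'(\gamma|n)=(n-1)\,\lambda[v(\gamma)-b(\gamma|n)]\quad\text{on }(0,1],\qquad b(0|n)=\underline v.
\end{equation}
Conversely, a strictly increasing solution of (\ref{eq:foc}) is that equilibrium.\footnote{Where $b(\gamma|n)<v$, the derivative of the log payoff in $\gamma$ is $b'\{1/\lambda[v(\gamma)-b]-1/\lambda[v-b]\}$, which has the sign of $v-v(\gamma)$. There is at most one solution, because $\lambda$ is increasing and so the squared difference of two solutions is nonincreasing.} Let $r(\gamma|n):=v(\gamma)-b(\gamma|n)$ be the winner's payoff. Parts (1) and (3) of the next lemma are the boundary facts used by \citet{GPV2009} and \citet{AK2015}. We prove them under our assumptions.

Call a structure \emph{H\"older} if, for some $\eta>0$, each of $v'(y)-v'(0)$, $D'(y)-D'(0)$ and $\lambda'(y)-\lambda'(0)$ is $O(y^\eta)$ as $y\downarrow0$.

\begin{lemma}\label{lemma:boundary}
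Let Assumptions \ref{ass:meu}--\ref{ass:reg} hold and put $K:=(1-\theta)v'(0)$.
\begin{enumerate}
\item $r(\cdot|n)$ is $C^1$ on $[0,1]$ and $r'(0|n)=K/(n-\theta)$. If the structure is H\"older, then $r(\gamma|n)/\gamma=K/(n-\theta)+O(\gamma^\eta)$.
\item If $n<n'$, then $r(\gamma|n)>r(\gamma|n')>0$ for all $\gamma\in(0,1]$.
\item $(n-1)g(\underline v|n)=(n-\theta)f_0(\underline v)$. Hence two numbers of bidders identify $\underline v$, $f_0(\underline v)$, $\theta$ and $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $r=r(\cdot|n)$. Equation (\ref{eq:foc}) reads $r'+\kappa r/\gamma=v'$, where
$$
\kappa(\gamma):=(n-1)\frac{\lambda(r(\gamma))}{r(\gamma)}\frac{\gamma}{H(\gamma)}
$$
and $\lambda(r)/r$ means $\lambda'(0)$ if $r=0$. The function $\kappa$ is positive and continuous, and it tends to $\kappa_0:=(n-1)/(1-\theta)$ at zero. With $E(\gamma):=\exp[-\int_\gamma^1\kappa(y)\,dy/y]$ we have $(Er)'=Ev'$ and $(\gamma E)'=(1+\kappa)E$. Both $Er$ and $\gamma E$ vanish at zero, so Cauchy's mean value theorem gives
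$$
\frac{r(\gamma)}{\gamma}=\frac{v'(y)}{1+\kappa(y)}\quad\text{for some }y\in(0,\gamma).
$$
Thus $r>0$ on $(0,1]$ and $r(\gamma)/\gamma\to v'(0)/(1+\kappa_0)=K/(n-\theta)$. The derivative $r'=v'-\kappa r/\gamma$ has the same limit. In the H\"older case $\kappa(y)=\kappa_0+O(y^\eta)$, which gives the rate. This proves (1).

By (1), $r(\cdot|n)-r(\cdot|n')$ is positive just above zero. At a first positive root its derivative would be $(n'-n)\lambda(r)/H>0$, which is impossible. This proves (2). Finally, $b'(0|n)=v'(0)(n-1)/(n-\theta)$, and taking reciprocals proves (3).
\end{proof}

From now on we write
$$
r_j:=r(\cdot|n_j),\qquad t_j:=n_j-\theta,\qquad \overline r:=\max_{\gamma\in[0,1]}r_1(\gamma).
$$
No observed auction yields a payoff above $\overline r$, so by (\ref{eq:foc}) bids do not depend on $\lambda$ beyond that point. Accordingly, $S$ is \emph{identified} in a class of structures if every member of the class that generates the same $G(\cdot|n)$, $n\in N$, has the same $F_0$, the same $D$ and, up to scale, the same $u$ on $[0,\overline r]$.

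Smoothness of utility will matter only at zero. For $s>0$, let $\M(s)$ be the class of structures that satisfy Assumptions \ref{ass:meu}--\ref{ass:reg} and
\begin{equation}\label{eq:order}
\lambda(x)/x=P(x)+o(x^s)\quad\text{as }x\downarrow0,\quad\text{for some polynomial }P.
\end{equation}
If $\lambda$ is $C^k$ on $\R_+$ with $k\geq2$, then (\ref{eq:order}) holds with $s=k-1$. If $\lambda'$ is merely H\"older at zero, it holds for some $s>0$. Under CRRA or CARA it holds for every $s$.

We first show that variation in $n$ is not sufficient without some restriction on the shape of utility.

\begin{proposition}\label{prop:shape}
For every finite $N$ there are two structures, one with ambiguity and one without, that belong to $\M(s)$ for all $s$ and generate the same $G(\cdot|n)$, $n\in N$.
\end{proposition}

\begin{proof}
Let $\lambda(x)=x$ for $x\leq1$ and $\lambda(x)=e^{x-1}$ for $x\geq1$. Let $D(\gamma)=\gamma$ and $v(\gamma)=L\gamma$, where $L=2\max N$. For $n\in N$ we have $r(\gamma|n)=L\gamma/n$ up to $\gamma=n/L\leq1/2$. Beyond that point $r(\gamma|n)>1$, because $r'=L-(n-1)/\gamma>0$ whenever $r=1$ and $\gamma\geq n/L$.

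Take a smooth nonzero function $\Delta\leq0$ with compact support in $(1/2,1)$. Scale it so that $L+\Delta'>0$ and $r(\cdot|n)+\Delta>1$ on its support for all $n\in N$. Put $\tilde v=v+\Delta$ and $\tilde H(\gamma)=\gamma e^{\Delta(\gamma)}$. Then $\lambda(\tilde v-b)/\tilde H=\lambda(v-b)/H$, so the same bids solve (\ref{eq:foc}). The function $\tilde D$ given by (\ref{eq:D}) is at most $\gamma$, has a continuous positive derivative, and is linear near zero with slope less than one.
\end{proof}

\noindent The example works because $\log\lambda$ is linear on an interval, where a shift in values can be offset by a change in beliefs. The next assumption rules this out.

\begin{assumption}\label{ass:curv}
$\lambda'/\lambda$ is strictly decreasing on $(0,\infty)$.
\end{assumption}

\noindent We have $\lambda'/\lambda=u'/u-u''/u'$, and $u'/u$ is strictly decreasing. Assumption \ref{ass:curv} therefore holds for every utility function with nonincreasing absolute risk aversion. The word ``strictly'' cannot be dropped, since $\lambda'/\lambda$ is nonincreasing in the example above.

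Next we define the threshold for three numbers of bidders. Put
$$
c_2:=\frac{n_3-n_1}{n_3-n_2},\qquad c_3:=\frac{n_2-n_1}{n_3-n_2},\qquad
Q_\theta(s):=c_2\Big(\frac{t_1}{t_2}\Big)^{s}+c_3\Big(\frac{t_1}{t_3}\Big)^{s}.
$$
Three real or complex numbers $y_1,y_2,y_3$ have the form $y_j=A+Bt_j$ if and only if $y_1=c_2y_2-c_3y_3$. The function $Q_\theta$ decreases strictly from $Q_\theta(0)>1$ to zero, so there is a unique $\sigma(\theta)>0$ with
\begin{equation}\label{eq:sigma}
Q_\theta(\sigma(\theta))=1.
\end{equation}
The ratios $t_1/t_2$ and $t_1/t_3$ fall as $\theta$ rises, so $\sigma$ is continuous and strictly decreasing.

\begin{proposition}\label{prop:negative}
Let $S$ have uniform values on $[0,1]$, no ambiguity, and CRRA utility with coefficient $\theta\in(0,1)$. Let $s>0$ and suppose that either
\begin{enumerate}
\item $|N|=2$; or
\item $|N|=3$, $s<\sigma(\theta)$, and $\log(t_3/t_1)/\log(t_2/t_1)$ is irrational.
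\end{enumerate}
Then some H\"older structure $\tilde S\in\M(s)$ generates the same bid distributions as $S$, has decreasing absolute risk aversion, and satisfies $\tilde D(\gamma)<\gamma$ on $(0,1)$. If $s$ is an integer, $\tilde\lambda$ is $C^{s+1}$ on $\R_+$, and in case (1) it is $C^\infty$. The irrationality condition excludes only countably many $\theta$.
\end{proposition}

\begin{proof}
\emph{Step 1: an exponent.} We find complex numbers $z$, $A$ and $B$ such that
\begin{equation}\label{eq:root}
\mu:=\re z>s\qquad\text{and}\qquad t_j^{-z}=A+Bt_j\quad\text{for all }j.
\end{equation}
In case (1), take any integer $z>s$. In case (2), we need a zero of
$$
\chi(z):=1-c_2(t_1/t_2)^z+c_3(t_1/t_3)^z .
$$
By Kronecker's theorem there are real $y_m$ with $(t_1/t_2)^{iy_m}\to1$ and $(t_1/t_3)^{iy_m}\to-1$. Then $\chi(z+iy_m)\to1-Q_\theta(z)$ locally uniformly in $z$. The limit is a nonconstant entire function that vanishes at $\sigma(\theta)$. By Hurwitz's theorem, $\chi$ has zeros with real parts arbitrarily close to $\sigma(\theta)$, which gives (\ref{eq:root}). In both cases $A\neq0$, since otherwise $t_j^{-\mu-1}=|B|$ for all $j$.

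The ratio of logarithms in (2) is analytic in $\theta$ on $(-\infty,n_1)$. Its limits at the two ends are $(n_3-n_1)/(n_2-n_1)>1$ and $1$. It is therefore not constant, and it takes each rational value finitely often on $[0,1]$.

\emph{Step 2: the construction.} Let $\varepsilon>0$ be small. Put $\overline h:=1/(1+\varepsilon\mu)$ and $\zeta(y):=z\,(y/\overline h)^z$, with $\zeta(0)=0$. Let $e(\cdot)$ be a smooth function equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $y\geq0$ and $h\in[0,\overline h]$ define
\begin{align*}
\phi(y)&:=(1-\theta)\,y\,\{1+\varepsilon\, e(y)\re[\zeta(y)/A]\},\\
q(h)&:=h\,\{1+\varepsilon\re\zeta(h)\},\\
V(h)&:=q(h)+(1-\theta)\,\varepsilon\, h\re[B\zeta(h)/A].
\end{align*}
Since $y\zeta'(y)=z\zeta(y)$ and $\zeta$ is bounded on $[0,2]$, we have, uniformly in the argument,
$$
\phi'=1-\theta+O(\varepsilon),\quad y\phi''(y)=O(\varepsilon),\quad q'=1+O(\varepsilon),\quad V'=1+O(\varepsilon).
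$$
Also $q(0)=V(0)=0$ and $q(\overline h)=1$. We may thus set
$$
\tilde\lambda:=\phi^{-1},\qquad \tilde H:=q^{-1},\qquad \tilde v:=V\circ q^{-1},
$$
and define $\tilde u$ and $\tilde D$ by (\ref{eq:u}) and (\ref{eq:D}).

The bids under $S$ are $b(\gamma|n_j)=(n_j-1)\gamma/t_j$. We have $h/t_j<1$, and $\zeta(h/t_j)=(A+Bt_j)\zeta(h)$ by (\ref{eq:root}). Therefore
$$
\phi(h/t_j)=\frac{1-\theta}{t_j}\,q(h)+V(h)-q(h)=V(h)-b(q(h)|n_j).
$$
At $\gamma=q(h)$ this says that
$$
\tilde\lambda[\tilde v(\gamma)-b(\gamma|n_j)]=\frac{h}{t_j}=\frac{\tilde H(\gamma)\,b'(\gamma|n_j)}{n_j-1}.
$$
So the same bids solve (\ref{eq:foc}) under $\tilde S$.

\emph{Step 3: admissibility.} For small $\varepsilon$ we have $\tilde v'>0$ and, because $\theta>0$, also $\tilde\lambda'>1$. Absolute risk aversion at $x=\phi(y)$ equals $[1/\phi'(y)-1]/y$. Its derivative in $y$ is $-y^{-2}[\theta/(1-\theta)+O(\varepsilon)]<0$. Near zero, $\tilde v'(\gamma)=1+O(\gamma^\mu)$ and $\tilde\lambda'(x)=1/(1-\theta)+O(x^\mu)$, so (\ref{eq:order}) holds. The function $\phi$, and hence $\tilde\lambda$, is $C^k$ on $\R_+$ for every integer $k<1+\mu$. It is $C^\infty$ when $z$ is an integer.

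It remains to examine $\tilde D$. For $\gamma=q(h)\in(0,1)$, a change of variable in (\ref{eq:D}) gives
\begin{equation}\label{eq:logD}
\log\frac{\gamma}{\tilde D(\gamma)}=\int_h^{\overline h}\Big[\frac1y-\frac1{q(y)}\Big]q'(y)\,dy
=\varepsilon\int_h^{\overline h}\frac{yq'(y)}{q(y)}\re\zeta(y)\,\frac{dy}{y}.
\end{equation}
Here $yq'(y)/q(y)=1+O(\varepsilon)$. With $x=h/\overline h<1$,
$$
\int_h^{\overline h}\re\zeta(y)\frac{dy}{y}=\re(1-x^z)\geq1-x^\mu,\qquad
\int_h^{\overline h}|\zeta(y)|\frac{dy}{y}=\frac{|z|}{\mu}(1-x^\mu).
$$
Hence (\ref{eq:logD}) is at least $\varepsilon[1-O(\varepsilon)](1-x^\mu)>0$, and $\tilde D(\gamma)<\gamma$. As $h\downarrow0$, the integral in (\ref{eq:logD}) converges at rate $O(h^\mu)$. So $\tilde D(\gamma)/\gamma$ and $\tilde D'(\gamma)=\tilde D(\gamma)/\tilde H(\gamma)$ both equal $d_0+O(\gamma^\mu)$ for some $d_0>0$. Thus $\tilde S$ satisfies Assumption \ref{ass:reg} and is H\"older.
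\end{proof}

\noindent In these cases the bids do not even reveal whether ambiguity is present. Case (1) confirms Proposition 2 of \citet{AK2015} within the smooth class with decreasing absolute risk aversion.\footnote{Their argument adds a positive constant to $H$. Assumption \ref{ass:reg} requires $H(0)=0$, so we need a different construction.}

We now turn to the main result. Assumption \ref{ass:curv} is imposed only on the true structure, and not on the alternatives to it.

\begin{proposition}\label{prop:main}
Let $s>0$, and let $S\in\M(s)$ satisfy Assumption \ref{ass:curv}.
\begin{enumerate}
\item If $|N|\geq4$, then $S$ is identified in $\M(s)$, however small $s$ is.
\item If $|N|=3$ and $s>\sigma(\theta)$, then $S$ is identified in $\M(s)$. If $|N|=3$, $s=\sigma(\theta)$ and $S$ is H\"older, then $S$ is identified among the H\"older structures in $\M(s)$.
\item If $|N|=2$, then $S$ is identified in any subclass of $\M(s)$ that contains it and in which $\theta$ determines $\lambda$, such as the CRRA class.
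\end{enumerate}
\end{proposition}

The proof of part (1) uses a weight function, which we construct first. For $t=(t_1,\ldots,t_4)$ with distinct entries, let
$$
w_j(t):=\prod_{i\neq j}(t_j-t_i)^{-1}.
$$
Then $\sum_jw_j(t)f(t_j)$ is the third divided difference of $f$. For $f\in C^3$, the Hermite--Genocchi formula expresses it as the integral of $f'''(\sum_j\pi_jt_j)$ over the simplex $\{\pi\geq0:\sum_j\pi_j=1\}$. So it is zero if $f$ is a polynomial of degree at most two. It is negative if $f'''\leq0$ on the interval spanned by the $t_j$ and $f'''(t_1)<0$.

\begin{lemma}\label{lemma:weight}
Let $0<t_1<t_2<t_3<t_4$ and $p>0$, and put $\omega(y):=y^{-p}\max\{1-y,0\}^4$ for $y>0$. There is $\epsilon>0$ such that
$$
\sum_{j=1}^4m_j\,\omega(y\xi_j)<0\qquad\text{for all }y\in(0,1),
$$
whenever $\xi_1=1$ and, for all $j$, $|\xi_j-t_j/t_1|<\epsilon$ and $|m_j-w_j(t)|<\epsilon$.
\end{lemma}

\begin{proof}
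Dividing the sum by $\omega(y)>0$ gives
$$
\Phi(y,\xi,m):=m_1+\sum_{j=2}^4m_j\,\xi_j^{-p}\left[\frac{\max\{1-y\xi_j,0\}}{1-y}\right]^4 .
$$
Set $\Phi(1,\xi,m):=m_1$. Then $\Phi$ is continuous on $[0,1]\times(1,\infty)^3\times\R^4$, because the last three terms vanish for $y$ near one, locally uniformly in $(\xi_2,\xi_3,\xi_4)$. By compactness of $[0,1]$, it suffices to show that $\Phi<0$ for every $y\in[0,1]$ when $\xi_j=t_j/t_1$ and $m_j=w_j(t)$.

At $y=1$, $\Phi=w_1(t)<0$. At $y=0$, $\Phi$ is the third divided difference of $\tau\mapsto(\tau/t_1)^{-p}$, which is negative. For $0<y<1$, $\omega(y)\Phi$ is the third divided difference of $f(\tau)=\omega(y\tau/t_1)$. The function $\omega$ is $C^3$ and vanishes on $[1,\infty)$. On $(0,1)$, every term in the Leibniz expansion of $\omega'''$ is negative. Hence $f'''\leq0$ and $f'''(t_1)<0$, and again $\Phi<0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
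Let $\tilde S\in\M(s)$ generate the same bid distributions as $S$. By Lemma \ref{lemma:boundary}, the two structures share $\underline v$, $\theta$ and $K$, and so they share the $t_j$. Define
$$
\ell:=\log\lambda,\quad \tilde\ell:=\log\tilde\lambda,\quad \psi:=\tilde\ell-\ell,\quad \Delta:=\tilde v-v,\quad a:=\log(\tilde H/H).
$$
The payoffs under $\tilde S$ are $\tilde r_j=r_j+\Delta$, and they are positive on $(0,1]$. Comparing (\ref{eq:foc}) across the two structures gives
\begin{equation}\label{eq:compare}
\tilde\ell[r_j(\gamma)+\Delta(\gamma)]-\ell[r_j(\gamma)]=a(\gamma)\qquad\text{for all $j$ and all }\gamma\in(0,1].
\end{equation}

\emph{Step 1: two numbers suffice where utility is known.} Fix $\gamma>0$ and $i<j$, and suppose that $\tilde\lambda=\lambda$ at the points $\tilde r_i(\gamma)$ and $\tilde r_j(\gamma)$. Subtracting the two corresponding equations in (\ref{eq:compare}) yields
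$$
\int_0^{\Delta(\gamma)}\{\ell'[r_j(\gamma)+y]-\ell'[r_i(\gamma)+y]\}\,dy=0.
$$
The integrand is positive, by Assumption \ref{ass:curv} and $r_j<r_i$. Hence $\Delta(\gamma)=0$, and then $a(\gamma)=0$. In part (3) we have $\tilde\lambda=\lambda$ everywhere, so $\tilde v=v$ and $\tilde H=H$. With (\ref{eq:D}), this proves part (3).

\emph{Step 2: a linear relation.} Equation (\ref{eq:compare}) can be rewritten exactly as
\begin{equation}\label{eq:line}
\psi[r_j(\gamma)]=a(\gamma)-\frac{\Delta(\gamma)}{K\gamma}\,\tau_j(\gamma),\qquad
\tau_j(\gamma):=K\gamma\int_0^1\tilde\ell'[r_j(\gamma)+y\Delta(\gamma)]\,dy .
\end{equation}
The argument of $\tilde\ell'$ lies between $r_j$ and $\tilde r_j$. By Lemma \ref{lemma:boundary}, both of these equal $(K\gamma/t_j)[1+o(1)]$. Also $x\tilde\ell'(x)\to1$ as $x\downarrow0$. So $\tau_j$ is continuous and
\begin{equation}\label{eq:tau}
\tau_j(\gamma)\to t_j\quad\text{as }\gamma\downarrow0.
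\end{equation}
In particular the $\tau_j(\gamma)$ are distinct for small $\gamma$. If both structures are H\"older, the same reasoning gives $\tau_j(\gamma)=t_j+O(\gamma^\eta)$ for some $\eta>0$.

The ratios $\lambda(x)/x$ and $\tilde\lambda(x)/x$ satisfy (\ref{eq:order}) and have the same positive limit at zero. Taking logarithms,
\begin{equation}\label{eq:psi}
\psi(x)=P(x)+o(x^s)
\end{equation}
for a polynomial $P$ of degree at most $s$ with $P(0)=0$. Steps 3 and 4 show that $\psi$ vanishes near zero in parts (1) and (2), respectively.

\emph{Step 3: four numbers.} Use the four smallest elements of $N$, and let $p:=\min\{s,1\}$, so that $\psi(x)=O(x^p)$. By (\ref{eq:line}), the four numbers $\psi[r_j(\gamma)]^2$ are the values at $\tau_j(\gamma)$ of a single polynomial of degree at most two. Therefore, for all small $\gamma$,
\begin{equation}\label{eq:square}
\sum_{j=1}^4w_j(\tau(\gamma))\,\psi[r_j(\gamma)]^2=0 .
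\end{equation}
By Lemma \ref{lemma:boundary}, $r_j$ has a $C^1$ inverse $\gamma_j$ near zero, with $\gamma_j(0)=0$ and $\gamma_j'(0)=t_j/K$. Together with (\ref{eq:tau}), this shows that as $x\downarrow0$,
$$
\xi_j(x):=\frac{\gamma_j(x)}{\gamma_1(x)}\to\frac{t_j}{t_1},\qquad
m_j(x):=w_j\big(\tau(\gamma_j(x))\big)\,\frac{x\gamma_j'(x)}{\gamma_j(x)}\to w_j(t).
$$
Take $\epsilon$ and $\omega$ from Lemma \ref{lemma:weight}. Choose $x_0>0$ so small that these functions are defined and within $\epsilon$ of their limits on $(0,x_0]$, and that (\ref{eq:square}) holds on $(0,\delta]$, where $\delta:=\gamma_1(x_0)$.

Multiply (\ref{eq:square}) by $\omega(\gamma/\delta)/\gamma$ and integrate over $(0,\delta)$. Each of the four integrands is $O(\gamma^{p-1})$, so each integral converges. In the $j$th integral substitute $\gamma=\gamma_j(x)$. Its upper limit becomes $r_j(\delta)\leq x_0$, and we may raise this limit to $x_0$ because $\omega(\gamma_j(x)/\delta)=0$ on $[r_j(\delta),x_0]$. With $y(x):=\gamma_1(x)/\delta$, the result is
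$$
\int_0^{x_0}\psi(x)^2\left\{\sum_{j=1}^4m_j(x)\,\omega\big(y(x)\xi_j(x)\big)\right\}\frac{dx}{x}=0 .
$$
For $0<x<x_0$ we have $y(x)\in(0,1)$, so the term in braces is strictly negative by Lemma \ref{lemma:weight}. Since $\psi$ is continuous, $\psi=0$ on $(0,x_0]$.

\emph{Step 4: three numbers.} Eliminating $a$ and $\Delta$ from (\ref{eq:line}) gives, for small $\gamma$,
\begin{equation}\label{eq:three}
\psi(r_1)=C_2\,\psi(r_2)-C_3\,\psi(r_3),\qquad
C_2:=\frac{\tau_3-\tau_1}{\tau_3-\tau_2},\quad C_3:=\frac{\tau_2-\tau_1}{\tau_3-\tau_2},
\end{equation}
and $C_j(\gamma)\to c_j>0$ by (\ref{eq:tau}).

Suppose that $P\neq0$ in (\ref{eq:psi}), and let $d\in[1,s]$ be the lowest power appearing in it. Divide (\ref{eq:three}) by $\gamma^d$ and let $\gamma\downarrow0$. We get $t_1^{-d}=c_2t_2^{-d}-c_3t_3^{-d}$, so the three points $(t_j,t_j^{-d})$ are collinear. This contradicts the strict convexity of $t^{-d}$. Hence $\psi(x)=o(x^s)$, and
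$$
M(x):=\sup_{0<y\leq x}\frac{|\psi(y)|}{y^s}
$$
is finite and nondecreasing, with $M(x)\to0$ as $x\downarrow0$.

Fix $\nu\in(t_1/t_2,1)$. Every small $x$ equals $r_1(\gamma)$ for some $\gamma=O(x)$, and then $r_3(\gamma)<r_2(\gamma)\leq\nu x$. By (\ref{eq:three}),
$$
\frac{|\psi(x)|}{x^s}\leq\left[C_2\Big(\frac{r_2}{r_1}\Big)^s+C_3\Big(\frac{r_3}{r_1}\Big)^s\right]M(\nu x).
$$
The bracket tends to $Q_\theta(s)$. If $s>\sigma(\theta)$, it is below one for small $x$. If $s=\sigma(\theta)$ and both structures are H\"older, it equals $1+O(x^\eta)$, by Lemma \ref{lemma:boundary} and Step 2. In either case, taking suprema, there are $C,\eta,x_0>0$ such that
$$
M(x)\leq(1+Cx^\eta)M(\nu x)\qquad\text{for }0<x\leq x_0.
$$
Iterating $m$ times gives
$$
M(x_0)\leq\exp\left[\frac{Cx_0^\eta}{1-\nu^\eta}\right]M(\nu^mx_0).
$$
The right side tends to zero as $m\to\infty$, so $\psi=0$ on $(0,x_0]$.

\emph{Step 5: from low quantiles to all quantiles.} For small $\gamma$ the left side of (\ref{eq:line}) is now zero, while $\tau_1\neq\tau_2$. Hence $\Delta=a=0$ near zero. By continuity there is a largest $\gamma^*\in(0,1]$ such that $\Delta=a=0$ on $(0,\gamma^*]$. Equation (\ref{eq:compare}) with $j=1$ shows that $\tilde\lambda=\lambda$ on the interval $r_1([0,\gamma^*])$, which contains $[0,r_1(\gamma^*)]$.

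Suppose that $\gamma^*<1$. For $j=2,3$, Lemma \ref{lemma:boundary} gives $\tilde r_j(\gamma^*)=r_j(\gamma^*)<r_1(\gamma^*)$. So $\tilde r_2(\gamma)$ and $\tilde r_3(\gamma)$ stay in $[0,r_1(\gamma^*)]$ for all $\gamma$ slightly above $\gamma^*$. Step 1 gives $\Delta(\gamma)=a(\gamma)=0$ for these $\gamma$, contradicting the choice of $\gamma^*$.

Therefore $\gamma^*=1$. We have $\tilde v=v$, $\tilde H=H$, and $\tilde\lambda=\lambda$ on $[0,\overline r]$. Equations (\ref{eq:u}) and (\ref{eq:D}) complete the proof.
\end{proof}

Propositions \ref{prop:negative} and \ref{prop:main} meet at the same threshold. Together they give an exact condition for identification in the usual smoothness classes.

\begin{corollary}\label{cor:iff}
Fix an integer $k\geq2$. Consider the class of H\"older structures that satisfy Assumptions \ref{ass:meu}--\ref{ass:reg}, have nonincreasing absolute risk aversion, and have $\lambda\in C^k(\R_+)$. All of its members are identified in this class if and only if either $|N|\geq4$, or $|N|=3$ and (\ref{eq:iff}) holds.
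\end{corollary}

\begin{proof}
The class lies in $\M(k-1)$, and its members satisfy Assumption \ref{ass:curv}. The case $|N|\geq4$ is Proposition \ref{prop:main}(1), and the case $|N|\leq2$ follows from Proposition \ref{prop:negative}(1). Let $|N|=3$. Inequality (\ref{eq:iff}) says that $Q_0(k-1)\leq1$, that is, $k-1\geq\sigma(0)$. If it holds, then $k-1\geq\sigma(\theta)$ for every $\theta\in[0,1)$, and Proposition \ref{prop:main}(2) applies. If it fails, then $k-1<\sigma(\theta)$ for all small $\theta>0$. Proposition \ref{prop:negative}(2) with $s=k-1$ applies to all but countably many of these $\theta$.
\end{proof}

\section{Implications}\label{section:implications}

\subsection{Illustration}
Table \ref{table:k} reports the smallest $k\geq2$ that satisfies (\ref{eq:iff}) for several designs. For $N=\{2,3,6\}$ and $k=2$ the inequality holds with equality, so the boundary case of Proposition \ref{prop:main}(2) does occur.

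\begin{table}[ht]
\caption{Derivatives of $\lambda$ Needed with Three Numbers of Bidders}\label{table:k}
\begin{center}
{\footnotesize
\begin{tabular}{l|ccccccc}
\hline\hline
$N$ & $\{2,3,6\}$ & $\{2,3,5\}$ & $\{2,3,4\}$ & $\{2,4,5\}$ & $\{3,4,5\}$ & $\{5,6,7\}$ & $\{10,11,12\}$\\
\hline
$k$ & 2 & 3 & 4 & 4 & 5 & 6 & 11\\
\hline
\end{tabular}}
\end{center}
\end{table}

If $\lambda$ is assumed to be $C^\infty$ on $\R_+$, any three numbers of bidders identify the model. No finite $k$ serves all triples, because for $N=\{n,n+1,n+2\}$ we have $Q_0(k-1)\to3$ as $n\to\infty$. The Monte Carlo designs of \citet{AK2015} happen to fall into our three cases. With nonparametric utility, $\{2,5\}$ does not identify the model, $\{2,4,5\}$ identifies it exactly when $k\geq4$, and $\{2,3,4,5,6\}$ identifies it for every $k\geq2$.

The weak requirement in Proposition \ref{prop:main}(1) also matters for familiar preferences. Take the expo-power utility $u(x)=1-\exp(-\alpha x^{1-\theta})$ with $\alpha>0$ and $\theta\in(0,1)$. It has decreasing absolute risk aversion, but it satisfies (\ref{eq:order}) only for $s<1-\theta$. Any four numbers of bidders still distinguish it from every nonparametric alternative in $\bigcup_{s>0}\M(s)$ that differs from it on $[0,\overline r]$ by more than scale.

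\subsection{Reserve Prices}
Utility is identified only on $[0,\overline r]$, but this is all the seller needs to choose a reserve price. Let $\Pi_n(\rho)$ be expected revenue with $n$ bidders and reserve price $\rho$.

\begin{corollary}\label{cor:reserve}
Under the conditions of any part of Proposition \ref{prop:main}, $\Pi_n(\rho)$ is identified for all $\rho\in[\underline v,\overline v]$ and all $n\geq n_1$, including $n\notin N$. So is the set of revenue maximizing reserve prices.
\end{corollary}

\begin{proof}
Quantiles above $\gamma_\rho:=F_0(\rho)$ bid according to the solution $b_\rho$ of the differential equation in (\ref{eq:foc}) with $b_\rho(\gamma_\rho)=\rho\geq b(\gamma_\rho|n)$. Solutions cannot cross on $(0,1]$, so $0\leq v-b_\rho\leq r(\cdot|n)\leq\overline r$ by Lemma \ref{lemma:boundary}. Thus $b_\rho$ is determined by $v$, $H$ and the restriction of $\lambda$ to $[0,\overline r]$. The same is then true of $\Pi_n(\rho)=n\int_{\gamma_\rho}^1b_\rho(\gamma)\gamma^{n-1}d\gamma$.
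\end{proof}

\subsection{Discussion}
The proof of Proposition \ref{prop:main} never uses $D(\gamma)\leq\gamma$. It therefore identifies any common belief $F^*$ that satisfies Assumption \ref{ass:reg} and does not vary with $n$, whether pessimistic or not. This makes the direction of the distortion an empirical question. \citet{CKO2007}, for example, report laboratory bids that are consistent with ambiguity loving.

The condition $f^*(\underline v)>0$, on the other hand, cannot be dropped. The pair $u(x)=\sqrt x$, $D(\gamma)=\gamma$ yields the same bids for every $n$ as the pair $u(x)=x$, $D(\gamma)=\gamma^2$, because the second objective is the square of the first. Both utilities are CRRA, so this is not a cost of our generality. \citet{AK2015} rely on $D'(0)>0$ as well.

\section{Conclusion}\label{section:conclusion}

Exogenous variation in the number of bidders separates ambiguity from risk aversion without a parametric utility function. Under nonincreasing absolute risk aversion and mild regularity, four numbers of bidders identify the model, three do so exactly above a smoothness threshold, and two do not. The identified primitives determine the seller's revenue at every reserve price.

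Two questions remain open. Our results concern identification, and we have not derived an estimator or its rate of convergence. Also, the proofs begin at the lowest value, so they do not cover data collected under a binding reserve price or selective entry.

\end{document}
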